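# A Cube-Root Relaxation of Wasserstein Distributionally Robust Multivariate Linear Regression, and Its Optimality over Absolute Norms

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study *Distributionally Robust Optimization (DRO)* for *Multivariate Linear Regression (MLR)* with the $\ell_1$ loss, when the Wasserstein metric is induced by an arbitrary absolute norm. With $p$ predictors, the column matrix norm relaxation of Chen and Paschalidis can miss the optimal worst-case loss by a factor of order $\sqrt p$. The best algorithm for general norms approximates the exact penalty within $O(\sqrt{p/\log p})$. We construct a convex regularizer, described by one linear matrix inequality, that never exceeds the column matrix norm and is within $1.48(p+1)^{1/3}$ of the exact penalty. The order $p^{1/3}$ is optimal, with no logarithmic gap, among all estimators that query the norm polynomially many times. More generally, up to polynomial factors, $\alpha^{\Theta(p/\alpha^3)}$ queries are necessary and sufficient to solve the problem within a factor $\alpha$.**

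## I. Introduction

*Multivariate Linear Regression (MLR)* predicts $K$ responses $\mathbf y$ from $p$ predictors $\mathbf x$ through a coefficient matrix $\mathbf B\in\mathbb R^{p\times K}$. To guard against perturbed data, Chen and Paschalidis [1] proposed the *Distributionally Robust Optimization (DRO)* problem

$$\inf_{\mathbf B}V(\mathbf B),\qquad V(\mathbf B)\triangleq\sup_{\mathbb Q\in\Omega}\mathbb E^{\mathbb Q}\|\mathbf y-\mathbf B'\mathbf x\|_1,\tag{1}$$

where $\Omega$ is a Wasserstein ball of radius $\epsilon>0$ around the empirical distribution. The transport cost may be any *absolute* norm, that is, any norm unchanged by sign changes of the coordinates. Examples are weighted $\ell_r$ norms, sorted $\ell_1$ norms, overlapping group norms and budget-of-uncertainty norms.

By [2], $V$ is at most the empirical loss plus $\epsilon\kappa$, where $\kappa$ is the Lipschitz constant of the loss. Equality holds when the support is unrestricted. Theorem II.3 of [1] identifies $\kappa$ with a *column matrix norm*. Its proof gives only an upper bound on $\kappa$, and Section IV shows that both this bound and the resulting estimator can be off by a factor of order $\sqrt p$. The later mixed-norm bounds in [3] are no smaller for the $\ell_1$ loss.

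The constant $\kappa$ is an operator norm, and computing it is NP-hard already for $\ell_r$ costs with $r>1$ [4], [5]. One class of approximation methods uses special geometry. For $\ell_r$ costs, semidefinite programming gives a constant factor when $r\ge2$ [6], [7], and interpolation gives $O(p^{1/8})$ when $1<r<2$ [4]; see also [8]. Constant-factor approximability for more general norms is related to type and cotype in [9].

A second class of methods handles every norm, accessed through an oracle. Khot and Naor [10] obtain the factor $O(\sqrt{K/\log K})$, and the recent zonotope containment algorithm of Eisenbrand, Rothvoss, Russo and Skorupinski [11] gives $O(\sqrt{p/\log p})$. Both algorithms are randomized, and both orders are optimal over all norms. To our knowledge, no better order was known for the absolute norms of [1].

In this paper we determine the optimal order in $p$ for this class.

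1. We give an explicit convex regularizer that lies between $\kappa$ and the column matrix norm, and is at most $1.48(p+1)^{1/3}\kappa$ (Theorem II.3). The same order is attained for box supports and every finite Wasserstein order (Corollary II.5).
2. For $1\le t\le p$, a deterministic algorithm solves (1) within a factor $5(p/t)^{1/3}$, in time $\binom{p+t}{t}$ times a polynomial (Theorem III.2).
3. This trade-off is optimal in the oracle model, even for randomized estimators with unlimited computation (Theorem III.4 and Corollary III.5).

The upper bounds build on the use of Grothendieck's inequality in [7] and on the idea of interpolating between two tractable bounds in [4]. A cube root also arises from balancing two estimates in sparse principal component analysis [12]. Here the interpolation takes place inside a convex program, so it needs no formula for the norm. The lower bound follows the familiar strategy of hiding a random set from an oracle, as in [13]. An Orlicz-type reference norm lets it avoid any logarithmic loss.

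Section II develops the relaxation, and Section III establishes the optimal trade-off between accuracy and work. Section IV compares the regularizers on closed-form examples. Section V concludes.

**Notational conventions:** Vectors and matrices are boldfaced, a prime denotes transposition, $\mathbf 1$ is the all-ones vector in $\mathbb R^K$, and $\mathbf e_j$ is the $j$-th unit vector. Throughout, $\|\cdot\|$ is an absolute norm on $\mathbb R^{p+K}$ and $\|\cdot\|_*$ is its dual. The dual is also absolute, and both are nondecreasing in the absolute value of each coordinate [14]. We set $\nu_j\triangleq\|\mathbf e_j\|$, so that $\nu_j|z_j|\le\|\mathbf z\|$. The $j$-th row of $\mathbf B$, written as a column, is $\boldsymbol\beta_j$. Finally,

$$\mathcal W\triangleq\{\mathbf w\ge\mathbf 0:\|\mathbf w\|\le1\},\qquad \mathcal E\triangleq\{\mathbf X\in\mathbb R^{K\times K}:\mathbf X\succeq\mathbf 0,\ X_{kk}=1\ \forall k\}.$$

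## II. Formulation

We first recall the exact penalty and then introduce the regularizer that approximates it.

### A. The Wasserstein DRO Formulation

Let $\mathbf z_i=(\mathbf x_i,\mathbf y_i)$, $i=1,\ldots,N$, be samples in a closed set $\mathcal Z\subseteq\mathbb R^{p+K}$. The set $\Omega$ consists of the distributions on $\mathcal Z$ within order-1 Wasserstein distance $\epsilon$ of the empirical distribution, under the cost $\|\cdot\|$. With $\tilde{\mathbf B}=(-\mathbf B',\mathbf I_K)$, define

$$L(\mathbf B)\triangleq\frac1N\sum_{i=1}^N\|\tilde{\mathbf B}\mathbf z_i\|_1,\qquad \kappa(\mathbf B)\triangleq\max_{\|\mathbf z\|\le1}\|\tilde{\mathbf B}\mathbf z\|_1=\max_{\mathbf s\in\{\pm1\}^K}\|(\mathbf B\mathbf s,\mathbf 1)\|_*.\tag{2}$$

The regularizer of [1] is $\|\mathbf v\|_*$, where $\mathbf v=(v_1,\ldots,v_p,\mathbf 1)$ and $v_j=\|\boldsymbol\beta_j\|_1$. The next lemma is known [2, Theorem 6.3], and we include its short proof.

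**Lemma II.1.** *We have $V\le L+\epsilon\kappa$, with equality if $\mathcal Z=\mathbb R^{p+K}$.*

*Proof.* The loss is $\kappa$-Lipschitz, which gives the inequality. For equality, let $\mathbf z$ attain (2), and move mass $\eta\le1/N$ from $\mathbf z_1$ to $\mathbf z_1+(\epsilon/\eta)\mathbf z$. This costs at most $\epsilon$ and raises the expected loss by at least $\epsilon\kappa-2\eta\|\tilde{\mathbf B}\mathbf z_1\|_1$. Let $\eta\downarrow0$. □

We use Grothendieck's inequality with Krivine's constant [15], [7]. It states that, with $\gamma=1.783$, every real matrix $\mathbf A$ and all Euclidean unit vectors $\mathbf f_k,\mathbf g_j$ satisfy

$$\sum_{k,j}A_{kj}\mathbf f_k'\mathbf g_j\le\gamma\max_{s_k,\sigma_j\in\{\pm1\}}\sum_{k,j}A_{kj}s_k\sigma_j.$$

For $\mathbf w\in\mathcal W$ and $\mathbf X\in\mathcal E$, put

$$G_{\mathbf w,\mathbf X}(\mathbf B)\triangleq\sum_{j=1}^pw_j\sqrt{\boldsymbol\beta_j'\mathbf X\boldsymbol\beta_j},\qquad \bar w\triangleq\sum_{k=1}^Kw_{p+k},\qquad \kappa_0\triangleq\|(\mathbf 0,\mathbf 1)\|_*.$$

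**Lemma II.2.** *For all $\mathbf w\in\mathcal W$, $\mathbf X\in\mathcal E$ and $j\le p$,*

$$\bar w\le\kappa_0\le\kappa(\mathbf B),\qquad v_j/\nu_j\le\kappa(\mathbf B),\qquad \bar w+G_{\mathbf w,\mathbf X}(\mathbf B)\le\gamma\kappa(\mathbf B).$$

*Proof.* The first claim follows from duality and monotonicity. For the second, take $\mathbf z=\mathbf e_j/\nu_j$ in (2).

For the third, apply Grothendieck's inequality to $\mathbf A=\tilde{\mathbf B}\operatorname{diag}(\mathbf w)$. Every signed copy of $\mathbf w$ has norm at most one, so the maximum over signs is at most $\kappa(\mathbf B)$. Let the $\mathbf f_k$ have Gram matrix $\mathbf X$, and align $\mathbf g_j$ with $\sum_kA_{kj}\mathbf f_k$. This vector has length $w_j(\boldsymbol\beta_j'\mathbf X\boldsymbol\beta_j)^{1/2}$ for $j\le p$, and length $w_j$ for $j>p$. □

### B. A New Regularizer

The column matrix norm lets each predictor choose its own sign vector in (2). We split off a part $\mathbf D$ of the coefficient matrix and bound it by a quadratic form in which the sign vector is shared.

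**Definition 1** (Split Regularizer)**.** *Let $R(\mathbf B)$ be the optimal value of*

$$\begin{aligned}\inf_{\mathbf D,\boldsymbol\tau,\boldsymbol\lambda}\quad&\Big\|\big(\|\boldsymbol\beta_1-\mathbf d_1\|_1+\tau_1,\ \ldots,\ \|\boldsymbol\beta_p-\mathbf d_p\|_1+\tau_p,\ \mathbf 1\big)\Big\|_*+\mathbf 1'\boldsymbol\lambda\\ \text{s.t.}\quad&\begin{pmatrix}\operatorname{diag}(\nu_1\tau_1,\ldots,\nu_p\tau_p)&\mathbf D/2\\ \mathbf D'/2&\operatorname{diag}(\boldsymbol\lambda)\end{pmatrix}\succeq\mathbf 0,\end{aligned}\tag{3}$$

*where $\mathbf D\in\mathbb R^{p\times K}$ has rows $\mathbf d_j$, $\boldsymbol\tau\in\mathbb R^p$ and $\boldsymbol\lambda\in\mathbb R^K$.*

The constraint forces $\boldsymbol\tau\ge\mathbf 0$. By monotonicity of $\|\cdot\|_*$, the objective is then jointly convex in $(\mathbf B,\mathbf D,\boldsymbol\tau,\boldsymbol\lambda)$. Hence $R$ is convex.

**Theorem II.3.** *Let $\alpha_p\triangleq1.48(p+1)^{1/3}$. For every absolute norm, every $K$ and every $\mathbf B$,*

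$$\kappa(\mathbf B)\le R(\mathbf B)\le\min\{\|\mathbf v\|_*,\ \alpha_p\,\kappa(\mathbf B)\}.$$

*Proof.* Take a feasible point of (3), a vector $\mathbf z=(\mathbf x,\mathbf y)$ with $\|\mathbf z\|\le1$, and $\mathbf s\in\{\pm1\}^K$. Testing the constraint on $(\mathbf x,\mathbf s)$ and using $\nu_j|x_j|\le1$ gives

$$-\mathbf x'\mathbf D\mathbf s\le\sum_j\nu_j\tau_jx_j^2+\mathbf 1'\boldsymbol\lambda\le\sum_j\tau_j|x_j|+\mathbf 1'\boldsymbol\lambda.$$

Therefore

$$\mathbf s'\tilde{\mathbf B}\mathbf z\le\|\mathbf y\|_1+\sum_j|x_j|\big(\|\boldsymbol\beta_j-\mathbf d_j\|_1+\tau_j\big)+\mathbf 1'\boldsymbol\lambda,$$

which is at most the objective of (3). This proves $\kappa\le R$. Setting $\mathbf D,\boldsymbol\tau,\boldsymbol\lambda$ to zero proves $R\le\|\mathbf v\|_*$.

For the remaining bound, restrict (3) to $\boldsymbol\tau>\mathbf 0$ and $\mathbf d_j=\theta_j\boldsymbol\beta_j$ with $\theta_j\in[0,1]$. By the Schur complement, the constraint becomes

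$$\operatorname{diag}(\boldsymbol\lambda)\succeq\mathbf M\triangleq\sum_j\frac{\theta_j^2}{4\nu_j\tau_j}\boldsymbol\beta_j\boldsymbol\beta_j'.$$

The least feasible $\mathbf 1'\boldsymbol\lambda$ equals $\max_{\mathbf X\in\mathcal E}\operatorname{tr}(\mathbf M\mathbf X)$ by semidefinite duality, since both programs are strictly feasible. Also, $\|\mathbf u\|_*=\max_{\mathbf w\in\mathcal W}\mathbf w'\mathbf u$ for $\mathbf u\ge\mathbf 0$. Writing $c_j=\boldsymbol\beta_j'\mathbf X\boldsymbol\beta_j$, we obtain

$$R(\mathbf B)\le\inf_{\boldsymbol\theta,\boldsymbol\tau}\ \max_{\mathbf w,\mathbf X}\ \bigg\{\bar w+\sum_{j=1}^p\Big[w_j(1-\theta_j)v_j+w_j\tau_j+\frac{\theta_j^2c_j}{4\nu_j\tau_j}\Big]\bigg\}.$$

The expression in braces is continuous, convex in $(\boldsymbol\theta,\boldsymbol\tau)$, and linear in $(\mathbf w,\mathbf X)$. The set $\mathcal W\times\mathcal E$ is convex and compact. By Sion's minimax theorem [16], we may exchange the infimum and the maximum.

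Fix $(\mathbf w,\mathbf X)$. In the $j$-th bracket, either take $\theta_j=0$ and $\tau_j\downarrow0$, or take $\theta_j=1$ and optimize $\tau_j$. This yields

$$R(\mathbf B)\le\max_{\mathbf w,\mathbf X}\ \bigg\{\bar w+\sum_{j=1}^p\min\Big\{w_jv_j,\ \sqrt{w_jc_j/\nu_j}\Big\}\bigg\}.\tag{4}$$

Let $a_0=\bar w$ and $a_j=w_j\sqrt{c_j}$. Since $\min\{x,y\}\le x^{1/3}y^{2/3}$ for $x,y\ge0$, Lemma II.2 gives

$$\min\Big\{w_jv_j,\sqrt{w_jc_j/\nu_j}\Big\}\le(v_j/\nu_j)^{1/3}a_j^{2/3}\le\kappa^{1/3}a_j^{2/3},$$

and also $a_0\le\kappa^{1/3}a_0^{2/3}$. By Hölder's inequality and the last claim of Lemma II.2, the expression maximized in (4) is at most

$$\kappa^{1/3}\sum_{j=0}^pa_j^{2/3}\le\kappa^{1/3}(p+1)^{1/3}\Big(\sum_{j=0}^pa_j\Big)^{2/3}\le\gamma^{2/3}(p+1)^{1/3}\kappa.$$

Finally, $\gamma^{2/3}<1.48$. □

We thus arrive at the relaxation

$$\inf_{\mathbf B}\ L(\mathbf B)+\epsilon R(\mathbf B).\tag{5}$$

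It is a single semidefinite program whenever $\|\cdot\|_*$ has a linear, second-order cone or semidefinite representation. Lemma II.1 and Theorem II.3 give the following guarantee at once.

**Corollary II.4.** *Any minimizer $\hat{\mathbf B}$ of (5) satisfies*

$$V(\hat{\mathbf B})\le L(\hat{\mathbf B})+\epsilon R(\hat{\mathbf B})\le\inf_{\mathbf B}\{L(\mathbf B)+\alpha_p\epsilon\kappa(\mathbf B)\}.$$

*If $\mathcal Z=\mathbb R^{p+K}$, then $V(\hat{\mathbf B})\le\alpha_p\min V$.*

When $\mathcal Z$ is bounded, even the exact Lipschitz bound can be arbitrarily loose, because $V$ stays bounded as $\epsilon$ grows. Since Theorem II.3 covers all absolute norms, we can repair this for boxes by absorbing the support into the norm.

Let $\mathcal Z$ be a product of closed intervals of positive, possibly infinite, length. Let $\Omega$ be the Wasserstein ball of order $q\in[1,\infty)$. Denote by $m_{ij}\in(0,\infty]$ the distance from $z_{ij}$ to the farther end of the $j$-th interval. For $r_l=2^l\epsilon$, $l=0,\ldots,\lceil\log_2N\rceil$, let $\kappa_{il}$ and $R_{il}$ be the quantities (2) and (3) for the absolute norm

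$$\|\boldsymbol\delta\|_{il}\triangleq\max\Big\{\|\boldsymbol\delta\|/r_l,\ \max_j|\delta_j|/m_{ij}\Big\}.$$

Let $\mathcal P$ be the polytope of arrays $\pi_{il}\ge0$ with $\sum_l\pi_{il}=1/N$ for each $i$ and $\sum_{i,l}\pi_{il}r_l^q\le(3\epsilon)^q$.

**Corollary II.5.** *In this setting, the convex function $U\triangleq L+2\max_{\boldsymbol\pi\in\mathcal P}\sum_{i,l}\pi_{il}R_{il}$ satisfies $V\le U\le(1+24\alpha_p)V$.*

*Proof.* Any $\mathbb Q\in\Omega$ is the law of $\mathbf z_I+\boldsymbol\delta$, where $I$ is a uniform index and $\mathbb E\|\boldsymbol\delta\|^q\le\epsilon^q$. Put $\rho_i=\mathbb E[\|\boldsymbol\delta\|\mid I=i]\le N\epsilon$, and let $l(i)$ be the least $l$ with $r_l\ge\rho_i$. Then $r_{l(i)}\le\epsilon+2\rho_i$. By the inequalities of Jensen and Minkowski, the array $\boldsymbol\pi$ with mass $1/N$ on each pair $(i,l(i))$ lies in $\mathcal P$.

Given $I=i$, we have $\|\boldsymbol\delta\|_{i,l(i)}\le1+\|\boldsymbol\delta\|/r_{l(i)}$, whose conditional mean is at most $2$. The expected loss under $\mathbb Q$ is therefore at most $L+2\sum\pi_{il}\kappa_{il}\le U$.

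Conversely, fix $\boldsymbol\pi\in\mathcal P$. A vector attaining $\kappa_{il}$ is the difference of two disjointly supported vectors whose nonzero coordinates all point from $\mathbf z_i$ toward the farther ends of the intervals. One of the two, say $\boldsymbol\delta_{il}$, has $\|\tilde{\mathbf B}\boldsymbol\delta_{il}\|_1\ge\kappa_{il}/2$. It also satisfies $\|\boldsymbol\delta_{il}\|\le r_l$ and $\mathbf z_i+\boldsymbol\delta_{il}\in\mathcal Z$.

The distribution with mass $\pi_{il}$ at $\mathbf z_i+\boldsymbol\delta_{il}/3$ thus belongs to $\Omega$, so $V\ge\frac16\sum\pi_{il}\kappa_{il}-L$. Since $L\le V$, we get $\sum\pi_{il}\kappa_{il}\le12V$. Now use $R_{il}\le\alpha_p\kappa_{il}$. □

## III. Approximation Performance

In this section we determine how much work is needed to solve (1) within a given factor. We return to the order-1 metric and make two assumptions.

**Assumption A.** *$\mathcal Z=\mathbb R^{p+K}$, so that $V=L+\epsilon\kappa$.*

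**Assumption B.** *The data are given explicitly. The norm is given by an oracle that returns the value and a subgradient of $\|\cdot\|$ or of $\|\cdot\|_*$ at any requested point.*

Time counts oracle calls and real arithmetic operations, including roots. We use two standard properties of the ellipsoid method in dimension $d$ [17, Sec. 5.2].

- **(E1)** Consider a convex body with a separation oracle, lying between two known balls whose radii have ratio $\varrho$. Using first-order information, the method maximizes a continuous concave function on the body to within $\eta$ times its range, in time polynomial in $d$ and $\log(\varrho/\eta)$.
- **(E2)** Started on a box $\mathcal B$, the method visits $O(d^2\log(2d/\eta))$ points of $\mathcal B$. At each one it is given an open halfspace to discard, with that point on its boundary. The part of $\mathcal B$ that is never discarded has volume less than $\eta^d\operatorname{vol}(\mathcal B)$.

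**Lemma III.1.** *Let $t\in\{1,\ldots,p\}$ and $\rho=1.01\big(1+(p/t)^{1/3}\big)$. Given $\mathbf B$, one can find in time $\binom{p+t}{t}\operatorname{poly}(p,K)$ a pair $(\mathbf w,\mathbf X)\in\mathcal W\times\mathcal E$ with*

$$\kappa(\mathbf B)\le\kappa_0+\rho\,G_{\mathbf w,\mathbf X}(\mathbf B).$$

*Proof.* For a probability vector $\boldsymbol\mu\in\mathbb R^p$, consider

$$\Psi(\boldsymbol\mu)\triangleq\max_{(\mathbf w,\mathbf X)\in\mathcal W\times\mathcal E}\ \sum_{j=1}^p\mu_j^{1/3}w_j^{2/3}(\boldsymbol\beta_j'\mathbf X\boldsymbol\beta_j)^{1/3}.\tag{6}$$

The objective is a sum of weighted geometric means of nonnegative linear functions, so it is nonnegative and jointly concave. In the coordinates $\nu_jw_j$, the set $\mathcal W$ lies between the standard simplex and the unit cube. In the off-diagonal coordinates, $\mathcal E$ lies between the cubes of half-widths $1/K$ and $1$. By (E1), we can therefore solve (6) within a factor $1.01^{2/3}$ in polynomial time.

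Do this for the uniform vector $\boldsymbol\mu$, and for every $\boldsymbol\mu$ such that $t\boldsymbol\mu$ is integral. There are at most $\binom{p+t}{t}$ such vectors. Return the computed pair with the largest $G_{\mathbf w,\mathbf X}(\mathbf B)$, and let $\Gamma$ be $1.01$ times this value. By Hölder's inequality, the objective of (6) is at most $G_{\mathbf w,\mathbf X}(\mathbf B)^{2/3}$ at every pair. Hence $\Psi(\boldsymbol\mu)\le\Gamma^{2/3}$ for each listed $\boldsymbol\mu$.

Choose $\mathbf z=(\mathbf x,\mathbf y)$ in the unit ball and a sign vector $\mathbf s$ with $\mathbf s'\tilde{\mathbf B}\mathbf z=\kappa(\mathbf B)$. Put $a_j=|x_j||\boldsymbol\beta_j'\mathbf s|$, so that $\kappa(\mathbf B)\le\kappa_0+\sum_ja_j$. We may assume $\mathbf a\ne\mathbf 0$. The pair $(|\mathbf z|,\mathbf s\mathbf s')$, with absolute values taken entrywise, is feasible in (6). Thus

$$\sum_j\mu_j^{1/3}a_j^{2/3}\le\Gamma^{2/3}\quad\text{for each listed }\boldsymbol\mu.\tag{7}$$

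We now round $\mathbf a$ by Jefferson's apportionment rule. Select the $t$ largest of the numbers $a_j/l$, where $j\le p$ and $l=1,2,\ldots$, breaking ties arbitrarily. Let $\theta$ be the smallest number selected, and let $n_j$ count the selections with index $j$. Then

$$\sum_jn_j=t,\qquad n_j\theta\le a_j\le(n_j+1)\theta.$$

With $\mu_j=n_j/t$, the left side of (7) is at least $(t\theta)^{2/3}$, so $t\theta\le\Gamma$. With uniform $\boldsymbol\mu$, (7) gives $\sum_ja_j^{2/3}\le p^{1/3}\Gamma^{2/3}$. Since $a_j-n_j\theta\le\min\{\theta,a_j\}\le\theta^{1/3}a_j^{2/3}$,

$$\sum_ja_j\le t\theta+\theta^{1/3}\sum_ja_j^{2/3}\le\big(1+(p/t)^{1/3}\big)\Gamma.\qquad\square$$

**Theorem III.2.** *Let $t\in\{1,\ldots,p\}$ and $\chi=1+\max_i\|\mathbf z_i\|/\epsilon$. Under Assumptions A and B, a deterministic algorithm finds $\hat{\mathbf B}$ with*

$$V(\hat{\mathbf B})\le5(p/t)^{1/3}\min V$$

*in time $\binom{p+t}{t}\operatorname{poly}(p,K,N,\log\chi)$.*

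*Proof.* By Lemma II.2, $V\ge\epsilon\kappa_0$ everywhere, and $V$ has a minimizer $\mathbf B^*$ in the box

$$\mathcal B=\{\mathbf B:|B_{jk}|\le\nu_jV(\mathbf 0)/\epsilon\ \ \forall j,k\}.$$

On this box, $\|\mathbf B'\mathbf x\|_1\le pK\,V(\mathbf 0)\|(\mathbf x,\mathbf y)\|/\epsilon$, so $V(\mathbf B)\le(1+pK\chi)V(\mathbf 0)$. As $V(\mathbf 0)\le\epsilon\kappa_0\chi$, we have $V\le2pK\chi^2\,V(\mathbf B^*)$ on $\mathcal B$.

Run (E2) with $d=pK$ and $\eta=1/(200pK\chi^2)$. At the $i$-th point $\mathbf B^i$, obtain a pair $(\mathbf w,\mathbf X)$ from Lemma III.1 and form the convex function

$$f_i(\mathbf B)=L(\mathbf B)+\epsilon\big(\kappa_0+\rho\,G_{\mathbf w,\mathbf X}(\mathbf B)\big).$$

Lemma III.1 gives $V(\mathbf B^i)\le f_i(\mathbf B^i)$. Lemma II.2 gives $f_i\le(1+\gamma\rho)V$ everywhere.

Compute a subgradient of $f_i$ at $\mathbf B^i$. If it vanishes, return $\mathbf B^i$, since then $V(\mathbf B^i)\le f_i(\mathbf B^*)\le(1+\gamma\rho)V(\mathbf B^*)$. Otherwise discard the open halfspace into which it points. On that halfspace, $f_i>f_i(\mathbf B^i)$. At the end, return the visited point with the least value $f_i(\mathbf B^i)$.

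The set $(1-\eta)\mathbf B^*+\eta\mathcal B\subseteq\mathcal B$ has volume $\eta^d\operatorname{vol}(\mathcal B)$, so one of its points $\bar{\mathbf B}$ is discarded at some step $i$. By convexity, $V(\bar{\mathbf B})\le1.01V(\mathbf B^*)$. Hence

$$V(\hat{\mathbf B})\le f_i(\mathbf B^i)\le f_i(\bar{\mathbf B})\le1.01(1+\gamma\rho)V(\mathbf B^*)\le5(p/t)^{1/3}V(\mathbf B^*).\qquad\square$$

We turn to the lower bound. Fix an integer $t\ge1$ and a power of two $g\ge4$, and set

$$m=g^2,\qquad b=tg,\qquad p_0=bm=tg^3.$$

View $\mathbf u\in\mathbb R^{p_0}$ as $b$ blocks of length $m$, with entries $u_{(i,j)}$. Let $S$ be uniform on $\{1,\ldots,m\}^b$, so that it marks one entry in each block. Define

$$Z_S(\mathbf u)\triangleq\sum_{i=1}^b|u_{(i,S_i)}|,\qquad \phi(\mathbf u)\triangleq\inf\big\{c>0:\mathbb E\,g^{Z_S(\mathbf u)/c}\le(eg)^t\big\}.$$

**Lemma III.3.** *The function $\phi$ is an absolute norm with the following properties.*

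*(a) If each block of $\mathbf u$ has Euclidean norm at most one, then $\phi(\mathbf u)\le1$.*

*(b) For every fixed $\mathbf u$, $\ \mathbb P\big(Z_S(\mathbf u)>3t\phi(\mathbf u)\big)\le g^{-t}$.*

*Proof.* The map $\mathbf u\mapsto\mathbb E\,g^{Z_S(\mathbf u)}$ is continuous, convex, coercive and invariant under sign changes. Its value at zero is $1<(eg)^t$. The gauge $\phi$ of its sublevel set is therefore an absolute norm.

For (a), the variables $\xi_i=|u_{(i,S_i)}|$ are independent and lie in $[0,1]$. They satisfy $\mathbb E\xi_i^2\le g^{-2}$, and hence $\mathbb E\xi_i\le g^{-1}$. The exponential series gives $g^\xi\le1+\xi\ln g+g\xi^2$ on $[0,1]$. Thus

$$\mathbb E\,g^{\xi_i}\le1+(1+\ln g)/g\le(eg)^{1/g}.$$

Multiplying over the $tg$ blocks proves (a).

For (b), we may assume $\phi(\mathbf u)=1$. Markov's inequality bounds the probability by $(eg)^tg^{-3t}\le g^{-t}$. □

**Theorem III.4.** *Let $p,K\ge tg^3$ and $\epsilon=1$. Under Assumptions A and B, there are a data set of size $N=tg^3$ and a random absolute norm, with an oracle for it, that have the following property. The output $\hat{\mathbf B}$ of any randomized algorithm making at most $Q$ oracle calls satisfies*

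$$\mathbb P\Big(V(\hat{\mathbf B})<\frac g{12}\min V\Big)\le Qg^{-t}+\frac1{3g}.$$

*Proof.* Write $\boldsymbol\theta\in\mathbb R^{p+K}$ as $(\mathbf u,\mathbf r)$, where $\mathbf u$ holds the first $p_0$ coordinates. Define the absolute norms

$$\phi_0(\boldsymbol\theta)=\max\{\phi(\mathbf u),\|\mathbf r\|_\infty\},\qquad \phi_S(\boldsymbol\theta)=\max\{\phi_0(\boldsymbol\theta),\ Z_S(\mathbf u)/(3t)\}.$$

Their duals are the *reference norm* $\|\cdot\|_{(0)}$ and the transport norm $\|\cdot\|_{(S)}$. Let $\kappa_S$ and $V_S$ refer to the latter.

Let $\mathbf H$ be an $m\times m$ Hadamard matrix, so its entries are $\pm1$ and $\mathbf H'\mathbf H=m\mathbf I$. Let $\mathbf B^\circ\in\mathbb R^{p\times K}$ have $b$ diagonal blocks $\mathbf H/m$ in its upper left corner and zeros elsewhere. The data are $\mathbf x_j=m\mathbf e_j$ and $\mathbf y_j=(\mathbf B^\circ)'\mathbf x_j$ for $j\le p_0$. They do not depend on $S$, and

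$$L(\mathbf B)=\frac1b\sum_{j\le p_0}\|\boldsymbol\beta_j-\boldsymbol\beta_j^\circ\|_1.$$

*Step 1: the optimum is small.* Let $\mathbf B^S$ be $\mathbf B^\circ$ with the $b$ marked rows set to zero. Each of these rows has $\ell_1$ norm one, so $L(\mathbf B^S)=1$. For a sign vector $\mathbf s$, each of the $b$ blocks of $\mathbf B^\circ\mathbf s$ has Euclidean norm one. The blocks of $\mathbf B^S\mathbf s$ thus have norm at most one and vanish at the marked entries. By (2) and Lemma III.3(a), $\kappa_S(\mathbf B^S)=1$. Hence $\min V_S\le2$ for every $S$.

*Step 2: a matrix chosen independently of $S$ is poor.* We claim that every fixed $\mathbf B$ satisfies

$$\mathbb P\big(V_S(\mathbf B)<g/6\big)\le1/(3g).\tag{8}$$

This is clear if $L(\mathbf B)\ge g/6$. Otherwise, let

$$\Delta=\sum_{i=1}^b\|\boldsymbol\beta_{(i,S_i)}-\boldsymbol\beta^\circ_{(i,S_i)}\|_1.$$

Then $\mathbb E\Delta=bL(\mathbf B)/m<b/(6g)$, so $\mathbb P(\Delta>b/2)\le1/(3g)$.

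Choose a sign vector $\mathbf s$ whose $i$-th block is row $S_i$ of $\mathbf H$, for each $i\le b$. All marked entries of $\mathbf B^\circ\mathbf s$ equal one. The absolute values of the marked entries of $\mathbf B\mathbf s$ therefore sum to at least $b-\Delta$. When $\Delta\le b/2$, this gives $\kappa_S(\mathbf B)\ge b/(6t)=g/6$, proving (8).

*Step 3: the oracle rarely reveals $S$.* Fix an oracle for the reference norm. Let the oracle for $\|\cdot\|_{(S)}$ return the reference answer whenever that answer is valid, and any valid answer otherwise.

Consider a dual query at $\boldsymbol\theta=(\mathbf u,\mathbf r)$. If $Z_S(\mathbf u)\le3t\phi(\mathbf u)$, then $\phi_S(\boldsymbol\theta)=\phi_0(\boldsymbol\theta)$. Since $\phi_S\ge\phi_0$ everywhere, the reference subgradient is valid as well.

For a primal query at $\mathbf z$, the reference answer is $\|\mathbf z\|_{(0)}$ together with some $\boldsymbol\theta=(\mathbf u,\mathbf r)$ satisfying $\phi_0(\boldsymbol\theta)\le1$ and $\boldsymbol\theta'\mathbf z=\|\mathbf z\|_{(0)}$. If $Z_S(\mathbf u)\le3t\phi(\mathbf u)$, then $\phi_S(\boldsymbol\theta)\le1$ and

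$$\|\mathbf z\|_{(0)}=\boldsymbol\theta'\mathbf z\le\|\mathbf z\|_{(S)}\le\|\mathbf z\|_{(0)}.$$

The reference answer is again valid.

Now fix the random bits of the algorithm and run it with the reference oracle. The resulting queries, answers and output do not depend on $S$. By Lemma III.3(b) and a union bound, the run with $\|\cdot\|_{(S)}$ is identical except with probability at most $Qg^{-t}$. Apply (8) to the output of the reference run, use Step 1, and average over the random bits. □

**Corollary III.5.** *Let $K=p$ and $N\le p$. Consider algorithms that, for every absolute norm, solve (1) within a factor $\alpha$ with probability at least $2/3$.*

*(a) For every fixed $c>0$, an algorithm that makes at most $p^c$ oracle calls must have $\alpha=\Omega_c(p^{1/3})$.*

*(b) For $5\le\alpha\le p^{1/3}/24$, at least $\alpha^{\Omega(p/\alpha^3)}$ calls are necessary. Deterministic time $\alpha^{O(p/\alpha^3)}\operatorname{poly}(p,\log\chi)$ is sufficient.*

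*Proof.* If $Q\le g^t/2$, the bound in Theorem III.4 is at most $1/2+1/12<2/3$.

For (a), take $t=\lceil3c\rceil+1$, and let $g$ be the largest power of two with $tg^3\le p$. Then $g>(p/t)^{1/3}/2$, and $g^t\ge2p^c$ for large $p$. Hence $\alpha\ge g/12>(p/t)^{1/3}/24$.

For necessity in (b), take the power of two $g\in(12\alpha,24\alpha]$ and $t=\lfloor p/g^3\rfloor\ge p/(2g^3)$. More than $g^t/2\ge\alpha^t$ calls are then needed.

For sufficiency, apply Theorem III.2 with $t=\lceil125p/\alpha^3\rceil$. Here $t\le p$ and $t\le126p/\alpha^3$, and $\binom{p+t}{t}\le(2ep/t)^t\le\alpha^{3t}$. □

**Remark 3.1:** The same instance limits every regularizer. We have $\kappa(\mathbf B^\circ)=1$ under the reference norm, while $\kappa_S(\mathbf B^\circ)\ge g/3$ for every $S$. By Step 3, an upper bound on $\kappa$ that is computed with polynomially many calls must be loose by a factor $\Omega(p^{1/3})$ on some instance. The order in Theorem II.3 is optimal in this sense.

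## IV. Examples

We compare the two regularizers on three standard transport costs. Where a Hadamard matrix $\mathbf H$ appears, it has order $p=K$.

1) *The $\ell_1$ cost.* Here $\kappa=\max\{1,v_1,\ldots,v_p\}=\|\mathbf v\|_\infty$, so both regularizers are exact.

2) *The $\ell_\infty$ cost.* Here $\nu_j=1$, and the all-ones vector $\mathbf w$ is optimal in (4). Lemma II.2 then gives $R\le\gamma\kappa$, so (3) recovers the constant factor of [7]. In contrast, $\mathbf B=\mathbf H$ has $\|\mathbf v\|_1=p^2+p$ and $\kappa\le p^{3/2}+p$.

3) *The $\ell_2$ cost.* For $\mathbf B=\mathbf H$,

$$\kappa=\sqrt{p^2+p},\qquad\|\mathbf v\|_2=\sqrt{p^3+p}.$$

The equality $\kappa=\|\mathbf v\|_*$ stated in [1, Theorem II.3] thus fails already for $p=2$.

The gap in the third example carries over to the estimator. Take $\mathcal Z=\mathbb R^{2p}$, $\epsilon=1$, $N=p\ge4$, $\mathbf x_j=(\sqrt p/2)\mathbf e_j$ and $\mathbf y_j=\mathbf H'\mathbf x_j$. With $\sigma=\sum_{j,k}|B_{jk}|$, we have

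$$L(\mathbf B)\ge\frac{p^2-\sigma}{2\sqrt p},\qquad\|\mathbf v\|_2\ge\frac{\sigma}{\sqrt p}.$$

The objective $L+\|\mathbf v\|_2$ of [1] is therefore at least $(p^2+\sigma)/(2\sqrt p)$. At $\mathbf B=\mathbf 0$ it equals $(p^2+2p)/(2\sqrt p)$. Every minimizer $\hat{\mathbf B}$ thus has $\sigma\le2p$, and

$$\frac{V(\hat{\mathbf B})}{\min V}\ge\frac{L(\hat{\mathbf B})}{V(\mathbf H)}\ge\frac{\sqrt p\,(p-2)}{2(p+1)}\ge\frac{\sqrt p}5.$$

## V. Conclusions

Adding one linear matrix inequality to the column matrix norm lowers the approximation factor for Wasserstein robust MLR from order $\sqrt p$ to order $p^{1/3}$, uniformly over absolute transport norms. Up to a constant, no estimator that queries the norm polynomially often does better. We also determined, up to constants in the exponent, the work required for smaller factors.

The optimality statements concern the oracle model and the worst case over absolute norms. For particular norms, such as the $\ell_r$ norms, specialized methods have better guarantees. When $p$ is much larger than $K$ but polynomial in it, the best factor lies between $\Omega(K^{1/3})$ and $O(\min\{p^{1/3},\sqrt{K/\log K}\})$. We have not determined its order in that regime.

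## References

[1] R. Chen and I. Ch. Paschalidis, "A distributionally robust optimization approach for multivariate linear regression under the Wasserstein metric," in *Proc. 58th IEEE Conference on Decision and Control*, 2019.

[2] P. Mohajerin Esfahani and D. Kuhn, "Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations," *Mathematical Programming*, vol. 171, pp. 115–166, 2018.

[3] R. Chen and I. Ch. Paschalidis, "Robustified multivariate regression and classification using distributionally robust optimization under the Wasserstein metric," arXiv:2006.06090, 2020.

[4] D. Steinberg, "Computation of matrix norms with applications to robust optimization," M.Sc. thesis, Technion, 2005.

[5] G. A. Hanasusanto and D. Kuhn, "Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls," *Operations Research*, vol. 66, 2018.

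[6] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optimization Methods and Software*, vol. 9, 1998.

[7] N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM Journal on Computing*, vol. 35, 2006.

[8] L. Guth, D. Maldague, and J. Urschel, "Estimating the matrix $p\to q$ norm," arXiv:2311.07677, 2023.

[9] V. Bhattiprolu, E. Lee, and A. Naor, "A framework for quadratic form maximization over convex sets through nonconvex relaxations," in *Proc. ACM Symposium on Theory of Computing*, 2021.

[10] S. Khot and A. Naor, "Linear equations modulo 2 and the $L_1$ diameter of convex bodies," *SIAM Journal on Computing*, vol. 38, 2008.

[11] F. Eisenbrand, T. Rothvoss, M. Russo, and R. Skorupinski, "Optimal zonotope containment via adaptive Gaussian sampling," arXiv:2605.04183, 2026.

[12] S. O. Chan, D. Papailiopoulos, and A. Rubinstein, "On the approximability of sparse PCA," in *Proc. Conference on Learning Theory*, 2016.

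[13] V. Mirrokni, M. Schapira, and J. Vondrák, "Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions," in *Proc. ACM Conference on Electronic Commerce*, 2008.

[14] F. L. Bauer, J. Stoer, and C. Witzgall, "Absolute and monotonic norms," *Numerische Mathematik*, vol. 3, 1961.

[15] J.-L. Krivine, "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Advances in Mathematics*, vol. 31, 1979.

[16] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, vol. 8, 1958.

[17] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*. SIAM, 2001.
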